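# How Much Randomness Does the $d$-GNP Lemma Need? Sharp Tie-Breaking for Multi-Objective Learn-to-Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

A learn-to-defer system either predicts a label or hands the case to an expert, often under budget and fairness constraints. The $d$-dimensional generalized Neyman–Pearson lemma ($d$-GNP) of Charusaie and Samadi shows that the optimal system maximizes a linear combination of scores. Ties are broken by a randomized rule, over which the lemma gives no control when there are several constraints. We strengthen the lemma by showing that, for every $N\ge1$, ties can be broken with a fair $N$-sided die, and in particular deterministically. The multipliers stay the same, the objective does not decrease, and each constraint moves by at most an explicit function $\Gamma$ of the atoms of the input distribution. For every input distribution, every number of actions and constraints, and every $N$, the function $\Gamma$ is optimal up to a universal constant. The proof rests on a new weighted form of Spencer's discrepancy theorem. For finitely supported inputs the rule is computable in polynomial time.

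## 1 Introduction

Learn-to-defer (L2D) systems divide decisions between a classifier and a human expert [20, 22]. In practice they must also respect constraints, such as limits on the expert's workload [23] or parity between demographic groups. Charusaie and Samadi [6] gave a common solution to these problems. Their main theorem, $d$-GNP, states that an optimal system chooses an action maximizing $\psi_0(x)-\sum_{i=1}^m k_i\psi_i(x)$, where the $\psi_i$ encode the objective and the constraints.

The theorem allows an arbitrary lottery among tied actions, and this lottery matters. With categorical features, binned scores or a finite population, inputs of positive probability can be tied, and the constraints are then met only through randomization. Yet a randomized system can treat identical cases differently, and it is harder to test and audit [8]. Charusaie and Samadi accept randomization because the best deterministic system is NP-hard to find. This leaves open how much is lost by using little randomness, or none.

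We answer this question up to a universal constant for every input distribution. Our contributions are the following.

- In Section 3, we measure the randomness of a predictor by its resolution $N$ and define the functional $\Gamma$.
- In Section 4, we prove that $d$-GNP holds with tie-breaking of resolution $N$, with no loss in the objective and constraint error at most $70\,\Gamma$. The bound is zero for atomless inputs and tends to zero as $N\to\infty$.
- In the same section, we prove a matching lower bound for every input distribution. It applies to all predictors of resolution $N$, whatever their form.
- In Section 5, we prove the weighted discrepancy theorem behind the upper bound and obtain a polynomial-time algorithm.

Like $d$-GNP itself, these results concern the population problem, and they apply to constrained multiclass classification as well as to L2D.

## 2 Related Works

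The Neyman–Pearson lemma with several constraints and two actions was analyzed by Dantzig and Wald [9]. Later post-processing methods for many classes avoid ties through a continuity assumption [26], or return randomized classifiers through entropic regularization [7]. Randomization can be removed for atomless distributions [10], but it can strictly improve fair classifiers when there are atoms [1]. The closest work in machine learning is by Cotter, Narasimhan and Gupta [8]. They bound the cost of derandomization from below using the largest atom, and from above using the sum of squared atom masses.

The closest mathematical work is on colorful vector balancing [2, 3, 4] and approximate Carathéodory theorems [24]. It extends Spencer's theorem [25] to a choice among several vectors, under one common bound on their lengths. Guo, Fang and Lu recently proved the Komlós conjecture [11, 12]; see [14] for an elementary proof. These results are sharp for atoms of equal mass. To our knowledge, no sharp bound was known for general masses.

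We borrow several techniques: Lindenstrauss's extreme point argument [16], dyadic rounding [18] in its colorful form [3], the walk with frozen constraints of Lovett and Meka [19], and its derandomization by exponential potentials [15]. The lower bound adapts known ideas on Rademacher sums [21] and random sign polytopes [17]. The new ingredient is a partial coloring that visits atoms from heavy to light and halves a single multi-scale quantity, so that errors from different scales do not accumulate.

## 3 Problem Setting

Let $X$ have law $\mu$ on a standard Borel space $\mathcal X$, and let there be $d\ge2$ actions. In L2D these are $d-1$ labels and deferral. A *predictor* is a measurable map $f:\mathcal X\to\Delta_d$ into the probability simplex. Given integrable *embedding functions* $\psi_0,\dots,\psi_m:\mathcal X\to\mathbb R^d$, write

$$J_i(f)=\mathbb E\langle f(X),\psi_i(X)\rangle,\qquad J=(J_1,\dots,J_m),\qquad \mathcal F=\{J(f): f\text{ a predictor}\}.$$

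We study

$$\mathrm{OPT}=\max_f J_0(f)\quad\text{s.t.}\quad \delta-J(f)\in\mathcal K. \tag{1}$$

The choice $\mathcal K=\mathbb R_+^m$ gives inequality constraints, and $\mathcal K=\{0\}$ gives tight constraints. Both appear in [6], which also lists the embeddings for accuracy, budgets and fairness criteria. All logarithms are natural unless a base is shown.

**Rules and resolution.** For $k\in\mathbb R^m$, a predictor $f$ is a *$k$-rule* if, for almost every $x$, the vector $f(x)$ is supported on the maximal coordinates of $\psi_0(x)-\sum_ik_i\psi_i(x)$. These are the predictors written $\tau(\psi_0(x)-\sum_ik_i\psi_i(x),x)$ in [6]. A predictor has *resolution $N$* if all its probabilities are multiples of $1/N$. Resolution $1$ means deterministic, and resolution $2^b$ needs $b$ random bits.

**Profiles.** Let $x_1,x_2,\dots$ be the atoms of $\mu$, with masses $p_1\ge p_2\ge\cdots$. Put $\phi(x,a)=(\psi_1(x)_a,\dots,\psi_m(x)_a)$. A summable nonnegative sequence $w$ and an integer $t\in[1,m]$ form a *profile* of $f$ if, for all $j$ and all $a,b\in\operatorname{supp}f(x_j)$,

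$$p_j\|\phi(x_j,a)-\phi(x_j,b)\|_\infty\le w_j,\qquad p_j\|\phi(x_j,a)-\phi(x_j,b)\|_2\le\sqrt t\,w_j. \tag{2}$$

By integrability, a profile with $t=m$ always exists. If the embeddings take values in $[0,1]$ and each input affects at most $t$ constraints, then $(p,t)$ is a profile of every predictor. For a $k$-rule, one may take $w_j=0$ at every atom without a tie.

**The functional $\Gamma$.** Let $q$ be a summable nonnegative sequence, sorted in nonincreasing order and padded with zeros. With $\ell=\lfloor\log(et)\rfloor$, define

$$\Lambda_t(q)=\max_{1\le n\le t}\Big(\log\frac{et}{n}\sum_{j\le n}q_j^2\Big)^{1/2},\qquad \Gamma_t(q)=\sum_{j\le\ell}q_j+\Lambda_t(q_{\ell+1},q_{\ell+2},\dots). \tag{3}$$

Both are homogeneous, and neither increases when entries are decreased or deleted. We write $w^{[N]}$ for the sequence in which each $w_j/N$ appears $\min\{N,d-1\}$ times. Thus $w^{[1]}=w$.

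**Known bounds.** Table 1 lists the constraint errors that earlier methods give for deterministic predictors. Our functional is at least as good as each of them, since

$$\Gamma_t(q)\le3\min\Big\{\sum_{j\le t}q_j,\ \sqrt{\log(et)}\,\|q\|_2,\ \sqrt t\,q_1\Big\}. \tag{4}$$

The first bound follows from $\ell\le t$ and $\log(et)\,q_\ell\le2\sum_{j\le\ell}q_j$. The second follows from Cauchy–Schwarz. The third follows from $\ell\le2\sqrt t$ and $n\log(et/n)\le t$.

| Method | Constraint error |
|---|---|
| Rounding an extreme solution [4] | $O(\sum_{j\le m}p_j)$ |
| Independent rounding and Hoeffding's inequality (cf. [8]) | $O(\lVert p\rVert_2\sqrt{\log(em)})$ |
| Colorful Spencer theorem [2] | $O(p_1\sqrt m)$ |
| Komlós bound [11] with dyadic rounding [3] | $O(p_1\sqrt t)$ |
| This paper, with a matching lower bound for every $p$ | $\Theta(\Gamma_t(p))$ |

*Table 1: Deterministic predictors, for embeddings in $[0,1]$ and at most $t$ constraints affected by each input.*

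## 4 $d$-GNP with Limited Randomness

Part (i) of the next theorem is the characterization of [6, Theorem 4.1]. Their hypothesis, that $\delta$ is interior to $\mathcal F$, implies ours. For inequality constraints ours is Slater's condition, and this relaxation is standard. The new statement is part (ii). All proofs are in the appendices.

**Theorem 4.1 ($d$-GNP at resolution $N$).** *Suppose that $\delta$ is an interior point of $\mathcal F+\mathcal K$. Then (1) has an optimal solution, and there is $k\in\mathbb R^m$, nonnegative if $\mathcal K=\mathbb R^m_+$, with the following properties.*

*(i) A feasible $f$ is optimal if and only if it is a $k$-rule and $\langle k,\delta-J(f)\rangle=0$.*

*(ii) Let $f^*$ be any optimal solution, let $(w,t)$ be a profile of $f^*$, and let $N\ge1$. There is a $k$-rule $g$ of resolution $N$ such that*

$$J_0(g)\ge\mathrm{OPT},\qquad \|J(g)-J(f^*)\|_\infty\le70\,\Gamma_t(w^{[N]}). \tag{5}$$

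*Moreover, $\operatorname{supp}g(x)\subseteq\operatorname{supp}f^*(x)$ for all $x$, and $g$ is deterministic outside at most $m$ atoms.*

*If (1) is merely feasible, an optimal solution still exists, and (ii) holds with "$k$-rule" replaced by "predictor".*

By (4), the error in (5) is at most $210\sqrt t\,\max_jw_j/N$. The exact guarantee of [6] is therefore the limiting case $N\to\infty$. If $f^*$ does not randomize on any atom, the error is zero already at $N=1$.

The bound cannot be improved for any input distribution, even by giving up some of the objective or by leaving the class of $k$-rules.

**Theorem 4.2 (Optimality for every distribution).** *There is a universal constant $c>0$ such that the following holds for all $\mu$, $d\ge2$, $N\ge1$ and $1\le t\le m$. There are embeddings with entries in $\{0,1\}$, and $\delta$ interior to $\mathcal F+\mathbb R^m_+$, such that $(p,t)$ is a profile of every predictor and every $g$ of resolution $N$ satisfies*

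$$\max\Big\{\mathrm{OPT}-J_0(g),\ \max_{1\le i\le m}\big(J_i(g)-\delta_i\big)\Big\}\ge c\,\Gamma_t(p^{[N]}). \tag{6}$$

*For $N=1$ and $d\geq 3$, the instance can be taken to be an L2D problem with accuracy as objective and group-wise deferral budgets as constraints.*

Hence the worst-case cost of resolution $N$ on the distribution $\mu$ is $\Theta(\Gamma_t(p^{[N]}))$.

**Example 1 (L2D with group-wise budgets).** Consider the constraints $\Pr(\text{defer},X\in S_i)\le\delta_i$, where each input lies in at most $t$ of the groups $S_i$. Some deterministic system is at least as accurate as the best randomized one and exceeds each budget by at most $70\,\Gamma_t(p)$. The total number of groups plays no role.

Suppose the masses follow a power law, $p_j=j^{-\alpha}/Z$ on at least $2t$ atoms. For fixed $\alpha$ and large $t$, formula (3) gives these sharp orders:

| $\alpha$ | $[0,\frac12)$ | $\frac12$ | $(\frac12,1)$ | $1$ | $>1$ |
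|---|---|---|---|---|---|
| $Z\,\Gamma_t(p)$ | $t^{1/2-\alpha}$ | $\log t$ | $(\log t)^{1-\alpha}$ | $\log\log t$ | $1$ |

**Example 2 (Separation from earlier bounds).** Let $t=m$ and $p_j=\big(Z\sqrt j\,\log(e^2m/j)\big)^{-1}$ for $j\le m$. Comparison with an integral gives $Z^2\sum_{j\le n}p_j^2\le1/\log(e^2m/n)$, so $Z\,\Gamma_m(p)=O(1)$. On the same scale, the four earlier bounds in Table 1 are of order $\sqrt m$, $\sqrt{\log m}$, $\sqrt m/\log m$ and $\sqrt m/\log m$. Applying Spencer's theorem separately to each dyadic block of atoms also gives only $\sqrt{\log m}$.

**Example 3 (The value of random bits).** For a single atom and $d>N$, the sharp error has order $\min\{1,\sqrt{\log(et/N)/N}\}$ when $N\le t$, and $\sqrt t/N$ when $N\ge t$. For $N\le t=m$, this is the $\ell_\infty$ approximate Carathéodory bound of [24].

When no violation is acceptable, the error can be moved into the objective.

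**Corollary 4.3 (Exact feasibility).** *Let $\mathcal K=\mathbb R_+^m$, and let $(w,t)$ be a profile of every predictor. Suppose that $J_i(f^\circ)\le\delta_i-\gamma$ for all $i\geq1$, and that $\epsilon:=70\,\Gamma_t(w^{[N]})<\gamma$. Then, for some $k\ge0$, there is a feasible $k$-rule $g$ of resolution $N$ with*

$$J_0(g)\ge\mathrm{OPT}-\frac\epsilon\gamma\big(\mathrm{OPT}-J_0(f^\circ)\big).$$

## 5 Computing the Tie-Breaking Rule

Theorem 4.1 reduces to the following signing problem.

**Theorem 5.1 (Weighted vector balancing).** *Let $t\ge1$ be an integer, and let $v_1,\dots,v_n\in\mathbb R^m$ satisfy $\|v_j\|_\infty\le q_j$ and $\|v_j\|_2\le\sqrt t\,q_j$. There are signs $\varepsilon_j\in\{-1,1\}$ with*

$$\Big\|\sum_j\varepsilon_jv_j\Big\|_\infty\le40\,\Lambda_t(q).$$

For equal weights and $t=m$, this is Spencer's theorem up to the constant. When $t<m$, we use the Komlós bound for the vectors beyond the $t$ heaviest. When $t\ge m$, the proof needs no outside result.

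The main step is Algorithm 1. It takes $n\le t$ vectors with $q_1\ge\dots\ge q_n>0$, scaled so that $\Lambda_t(q)=1$. Put $\eta=1/(et)$ and, for integers $0\le s\le\log_2n$,

$$B_s=\{j\le n:2^s\le j<2^{s+1}\},\qquad b_s=q_{2^s},\qquad u_s=\log(et/2^s).$$

The algorithm is guided by the potential

$$\Phi(y,\omega)=\sum_s\frac{2^s}{t^2}\,e^{-2u_s^2\omega}F_s(y),\qquad F_s(y)=t+\sum_{i=1}^m\big(\cosh(u_sy_i)-1\big).$$

**Algorithm 1 (One round of partial signing).**

1. Given $z^0\in[-1,1]^n$, set $z=z^0$, $y=0$ and $\omega=0$.
2. For $s=0,1,\dots,\lfloor\log_2n\rfloor$, do the following. Throughout, $A=\{j\in B_s:|z_j|\le1-\eta\}$ and $R=\{i:|y_i|\ge11\}$ refer to the current state.
   - While $|A|\ge2|R|+2$, let $U$ be the space of vectors $\theta\in\mathbb R^n$ that are supported on $A$, are orthogonal to $z$, and satisfy $(\sum_j\theta_jv_j)_i=0$ for all $i\in R$. Among the vectors of an orthonormal basis of $U$ and their negatives, choose the $\theta$ that minimizes $\Phi$ after the update
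   $$z\leftarrow z+\eta\theta,\qquad y\leftarrow y+\eta\sum_j\theta_jv_j,\qquad\omega\leftarrow\omega+\eta^2b_s^2,$$
   and perform that update.
   - When the loop ends, let $S_s$ be $A$ with one element removed, or the empty set if $A$ is empty.
3. Replace $z_j$ by a nearest sign for every $j\notin\bigcup_sS_s$, and return $z$.

A constraint whose error reaches $11$ is frozen for the rest of the round, so errors do not add up across blocks. Each frozen constraint may leave two vectors per block unfinished. Because the heavy vectors come first, very few constraints are frozen while they are processed, and the unfinished vectors carry at most half of $\Lambda_t$.

**Theorem 5.2 (Polynomial time).** *Suppose that $\mu$ is supported on $n$ points. Given an optimal $f^*$, a profile $(w,t)$ of $f^*$, and $N$, a deterministic algorithm finds a predictor $g$ of resolution $N$, supported within $f^*$, that satisfies (5) with $15000$ in place of $70$. It uses $\operatorname{poly}(n,d,m)$ real operations, counting comparisons, floors, square roots, exponentials and logarithms at unit cost. For $t=m$ the constant remains $70$.*

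Here $f^*$ is the solution of a finite linear program. So although the best exactly feasible deterministic predictor is NP-hard to find [6], the optimal worst-case guarantee can be attained efficiently, up to a constant.

## 6 Conclusion

The lottery in $d$-GNP can be replaced by a die with any number of sides at no cost in the objective. The resulting constraint error is determined, up to a universal constant, by $\Gamma$. This optimality holds for each input distribution, in the worst case over embeddings, and a particular instance may allow a smaller error. We have not optimized the constants, and we do not address the estimation of the embeddings from data.

## A Proof of Theorem 4.1 and Corollary 4.3

We first extend Theorem 5.1, which is proved independently in Appendix C, from signs to actions.

**Lemma A.1.** *Consider $n$ items. Item $j$ has a distribution $\pi_j\in\Delta_d$, vectors $v_{j,a}\in\mathbb R^m$, rewards $c_{j,a}\in\mathbb R$ and a weight $q_j$. Suppose that $\|v_{j,a}-v_{j,b}\|_\infty\le q_j$ and $\|v_{j,a}-v_{j,b}\|_2\le\sqrt t\,q_j$ for all $a,b\in\operatorname{supp}\pi_j$. Then there are $a_j\in\operatorname{supp}\pi_j$ with*

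$$\sum_jc_{j,a_j}\ge\sum_{j,a}\pi_{j,a}c_{j,a},\qquad\Big\|\sum_jv_{j,a_j}-\sum_{j,a}\pi_{j,a}v_{j,a}\Big\|_\infty\le70\,\Gamma_t(q).$$

*Proof.* Sort the weights and put $\Lambda'=\Lambda_t(q_{\ell+1},q_{\ell+2},\dots)$. We change the $\pi_j$ in stages, never enlarging a support or decreasing the total reward. For $j\le\ell$, move all mass to an action of largest reward in the support. The error is at most $\sum_{j\le\ell}q_j$.

For $j>\ell$, fix $H$ with $2^H\ge dn$. Round each $\pi_{j,a}$ down to a multiple of $2^{-H}$, and give the released mass to an action of largest reward in the support. The total error is at most $nd\,2^{-H}q_{\ell+1}\le\Lambda'$.

Now proceed through the levels $h=H,\dots,1$. At level $h$ all entries are multiples of $2^{-h}$. In each $\pi_j$, the number of odd multiples is even and at most $2^h$. Arrange the corresponding actions in at most $M=2^{h-1}$ pairs. To a pair $(a,b)$ associate the vector $2^{-h}(v_{j,a}-v_{j,b})$, with weight $q_j/(2M)$.

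For $1\le r\le t$, the $r$ largest of these weights have squared sum at most

$$\frac1{4M}\sum_{i=1}^{\lceil r/M\rceil}q_{\ell+i}^2\le\frac{\Lambda'^2}{4M\log(et/\lceil r/M\rceil)}\le\frac{\Lambda'^2}{4M\log(et/r)}.$$

Theorem 5.1 therefore signs these vectors with error at most $40\Lambda'/(2\sqrt M)$. If the pair $(a,b)$ has sign $\varepsilon$, add $\varepsilon2^{-h}$ to $\pi_{j,a}$ and subtract it from $\pi_{j,b}$. Reversing all signs negates the change in reward and preserves the error, so we may assume that the reward does not decrease. The entries are now nonnegative multiples of $2^{-(h-1)}$, and no zero entry has changed.

After level $1$, every $\pi_j$ is a point mass. The total error is at most

$$\sum_{j\le\ell}q_j+\Big(1+20\sum_{h\ge1}2^{-(h-1)/2}\Big)\Lambda'\le\sum_{j\le\ell}q_j+70\Lambda'.\qquad\square$$

**Proof of Theorem 4.1.** The predictors form a convex, weak\* compact subset of $L^\infty(\mu;\mathbb R^d)$ on which every $J_i$ is continuous. Hence (1) has an optimal solution whenever it is feasible. We (i) find the multipliers, (ii) confine randomization to $m$ atoms, and (iii) round on those atoms. Only the first step uses the interior assumption.

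**Step (i).** The function $V(y)=\max\{J_0(f):y-J(f)\in\mathcal K\}$ is finite and concave on $\mathcal F+\mathcal K$. It therefore has a supergradient $k$ at the interior point $\delta$. If $\mathcal K=\mathbb R^m_+$, then $V$ is nondecreasing, so $k\ge0$.

Every predictor satisfies $J_0(f)\le V(J(f))\le\mathrm{OPT}+\langle k,J(f)-\delta\rangle$. Equivalently,

$$\mathcal L(f):=J_0(f)+\langle k,\delta-J(f)\rangle\le\mathrm{OPT}.$$

A feasible $f$ also satisfies $J_0(f)\le\mathcal L(f)$. Thus $\max\mathcal L=\mathrm{OPT}$, and a feasible $f$ is optimal exactly when it maximizes $\mathcal L$ and $\langle k,\delta-J(f)\rangle=0$. Pointwise maximization shows that the maximizers of $\mathcal L$ are the $k$-rules. This proves part (i).

**Step (ii).** Let $Q$ be the set of predictors $f$ with $J(f)=J(f^*)$ and $\operatorname{supp}f(x)\subseteq\operatorname{supp}f^*(x)$ almost everywhere. It is nonempty, convex and weak\* compact, and $J_0=\mathrm{OPT}$ on a nonempty closed face of it. By the Krein–Milman theorem, $Q$ has an extreme point $\bar f$ with $J_0(\bar f)=\mathrm{OPT}$.

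Suppose that $\bar f$ randomizes on $m+1$ disjoint sets $E_0,\dots,E_m$ of positive measure. After shrinking them, there are $\beta>0$ and actions $a_r\ne b_r$ such that $\bar f_{a_r},\bar f_{b_r}\ge\beta$ on $E_r$. The $m+1$ vectors $\int_{E_r}(\phi(x,a_r)-\phi(x,b_r))\,d\mu\in\mathbb R^m$ have a linear dependence, with coefficients $\lambda_r$ scaled so that $\max_r|\lambda_r|=\beta$. Then both predictors

$$\bar f\pm\sum_r\lambda_r\mathbf 1_{E_r}(e_{a_r}-e_{b_r})$$

lie in $Q$, contradicting extremality. After a change on a null set, $\bar f$ is therefore supported within $f^*$ everywhere and is deterministic outside at most $m$ atoms.

**Step (iii).** At each of these atoms, write $N\bar f(x_j)=\kappa_j+\rho_j$, where $\kappa_j\in\mathbb Z_{\ge0}^d$ and $\rho_j\in[0,1)^d$. The sum $n_j=\sum_a\rho_{j,a}$ is an integer, and it is at most $\min\{N,d-1\}$.

Create $n_j$ items, each with distribution $\rho_j/n_j$, vectors $p_j\phi(x_j,a)/N$, rewards $p_j\psi_0(x_j)_a/N$ and weight $w_j/N$. By (2), Lemma A.1 applies, and the weights form a subsequence of $w^{[N]}$.

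Define $Ng(x_j)$ as $\kappa_j$ plus the unit vectors of the $n_j$ selected actions, and put $g=\bar f$ elsewhere. Then $g$ has resolution $N$ and satisfies (5). It is supported within $f^*$, so it is a $k$-rule whenever $f^*$ is. $\square$

**Proof of Corollary 4.3.** The tolerances $\delta_i-\epsilon$ satisfy Slater's condition, as witnessed by $f^\circ$. If $f^*$ is optimal for $\delta$, then $(1-\epsilon/\gamma)f^*+(\epsilon/\gamma)f^\circ$ is feasible for the new tolerances. Apply Theorem 4.1 with these tolerances. $\square$

## B Proof of Theorem 4.2

We use the ε-net theorem [13] in the form given in [5]. For any distribution on a finite set and any set system of VC dimension at most $\nu$, there are at most $\lceil(8\nu/\epsilon)\log_2(13/\epsilon)\rceil$ points that meet every set of probability greater than $\epsilon$.

**Lemma B.1.** *Let $n,u\ge1$ be integers with $ne^{9u}\le t$, let $q_1\ge\dots\ge q_{n+u}\ge0$, and put*

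$$D=\frac14\max\Big\{\sum_{j\le u}q_j,\ \Big(u\sum_{j=u+1}^{u+n}q_j^2\Big)^{1/2}\Big\}.$$

*There are $\sigma^1,\dots,\sigma^t\in\{-1,1\}^{n+u}$ such that $\max_i\langle\sigma^i,z\rangle\ge D$ for every $z\in\mathbb R^{n+u}$ with $|z_j|\ge q_j/2$ for all $j$.*

*Proof.* For $1\le r\le u$, let $G_r=\{j\le n+u:j\equiv r \bmod u\}$. Monotonicity gives $\|q_{G_r}\|_2\ge q_r$ and $u\|q_{G_r}\|_2^2\ge\sum_{j=u+1}^{u+n}q_j^2$. Hence $\sum_r\|q_{G_r}\|_2\ge4D$.

Fix $z$ and let $\sigma$ be uniformly random. The sum $Z_r=\sum_{j\in G_r}\sigma_jz_j$ is symmetric, and $\mathbb EZ_r^4\le3(\mathbb EZ_r^2)^2$. By the Paley–Zygmund inequality, $Z_r\ge\frac12\|z_{G_r}\|_2\ge\frac14\|q_{G_r}\|_2$ with probability at least $3/32>1/11$. The $Z_r$ are independent, so the halfspace $\{\sigma:\langle\sigma,z\rangle\ge D\}$ has probability greater than $11^{-u}$.

Halfspaces in $\mathbb R^{n+u}$ have VC dimension $n+u+1\le3nu$. The ε-net theorem with $\epsilon=11^{-u}$ gives at most $174\,nu^2\,11^u\le ne^{9u}\le t$ sign vectors that meet all these halfspaces. Repeat one of them if necessary. $\square$

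**Proof of Theorem 4.2.** If $\mu$ has no atoms, then $\Gamma_t=0$, and zero embeddings with $\delta_i=1$ suffice. Otherwise let $q$ be the sorted sequence $p^{[N]}$, and write $\Gamma=\Gamma_t(q)$. Its positive entries correspond to the pairs $(x,a)$ with $x$ an atom and $a\le\min\{N,d-1\}$. Let $(x^{(j)},a^{(j)})$ be the pair for $q_j=\mu(\{x^{(j)}\})/N$.

**Step (i): marked pairs.** We will mark an initial segment of these pairs. Let $\psi_0(x)_a$ be the indicator that $(x,a)$ is marked. Let $f^0$ put probability $1/(2N)$ on each marked pair and the remaining probability on action $d$, which is never marked. For a predictor $g$ of resolution $N$ and a marked pair $j$, define

$$z_j=\mu(\{x^{(j)}\})\Big(g(x^{(j)})_{a^{(j)}}-\frac1{2N}\Big).$$

Then $|z_j|\ge q_j/2$ and $J_0(g)-J_0(f^0)=\sum_jz_j$.

**Step (ii): the case $t<e^9$.** Mark only the first pair. Put $\psi_1=\psi_0$ and $\delta_1=J_1(f^0)>0$. For $i\ge2$, put $\psi_i=0$ and $\delta_i=1$. Always taking action $d$ is strictly feasible, and $\mathrm{OPT}=J_0(f^0)$. The left side of (6) is at least $|z_1|\ge q_1/2$, which is at least $\Gamma/542$ by (4).

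**Step (iii): parameters for $t\ge e^9$.** We claim that Lemma B.1 applies with $D\ge10^{-4}\,\Gamma$. For $1\le n\le e^{-9}t$, take $u=\lfloor\frac19\log(t/n)\rfloor$. Then $ne^{9u}\le t$ and

$$\tfrac1{20}\log(et/n)\le u\le\ell.$$

The choice $n=1$ gives $D\ge\frac1{80}\sum_{j\le\ell}q_j$.

For the other choice, let $r$ attain the maximum in $\Lambda'=\Lambda_t(q_{\ell+1},\dots)$, and take $n=\lceil e^{-10}r\rceil$. Then $n\le r$. Also $n\le e^{-9}t$, because either $n=1$ or $n\le2e^{-10}r$. By monotonicity,

$$u\sum_{j=u+1}^{u+n}q_j^2\ \ge\ \frac{\log(et/r)}{20}\cdot\frac nr\sum_{j=\ell+1}^{\ell+r}q_j^2\ \ge\ \frac{e^{-10}}{20}\Lambda'^2.$$

This gives $D\ge3\cdot10^{-4}\Lambda'$. One of the two terms of $\Gamma$ is at least $\Gamma/2$, which proves the claim.

**Step (iv): the instance.** Mark the first $n+u$ pairs. If there are fewer, mark them all and set the missing $z_j$ to zero. For $1\le i\le t$, let $\psi_i$ be the indicator of the marked pairs $j$ with $\sigma^i_j=1$. For $i>t$, let $\psi_i=0$. Put $\delta_i=J_i(f^0)+D/4$.

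Then $f^0$ is strictly feasible, and $(p,t)$ is a profile of every predictor. For every $g$ of resolution $N$, Lemma B.1 gives an $i$ with

$$2\big(J_i(g)-J_i(f^0)\big)-\big(J_0(g)-J_0(f^0)\big)=\langle\sigma^i,z\rangle\ge D.$$

Since $\mathrm{OPT}\ge J_0(f^0)$, it follows that $2(J_i(g)-\delta_i)+(\mathrm{OPT}-J_0(g))\ge D/2$. The left side of (6) is thus at least $D/6$.

**Step (v): realization in L2D.** For $N=1$ only action $1$ is marked, and we let it be deferral. Each constraint then has the form $\Pr(\text{defer},X\in S_i)\le\delta_i$. Let the expert be always correct. Let the label be a fair coin between two classes on the marked atoms, and constant elsewhere.

The accuracy of $g$ is at most a fixed constant plus $J_0(g)/2$. Equality holds if $g$ makes no avoidable mistakes when it does not defer, which can be arranged without changing $J$ or $J_0$. The loss in accuracy is therefore at least $(\mathrm{OPT}-J_0(g))/2$, and (6) holds for accuracy with half the constant. $\square$

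## C Proof of Theorem 5.1

**Lemma C.1.** *Let $n\le t$, let $q_1\ge\dots\ge q_n>0$, and let the $v_j$ be as in Theorem 5.1. For every $z^0\in[-1,1]^n$, Algorithm 1 returns $z\in[-1,1]^n$ with*

$$\Big\|\sum_j(z_j-z_j^0)v_j\Big\|_\infty\le16\,\Lambda_t(q),\qquad\Lambda_t\big((q_j)_{j:\,|z_j|<1}\big)\le\tfrac12\Lambda_t(q).$$

*Proof.* Scale so that $\Lambda_t(q)=1$. Then $u_s\ge1$ and $\sum_{j\le2^s}q_j^2\le1/u_s$. For $r\ge1$, the $2^{r-1}$ indices in $(2^{r-1},2^r]$ all have $q_j\ge b_r$. Consequently,

$$b_s^2\le2^{-s}=\frac{e^{u_s-1}}t,\qquad\sum_{r\le s}2^rb_r^2\le2\sum_{j\le2^s}q_j^2\le\frac2{u_s}. \tag{7}$$

**Step (i): the potential does not increase.** Consider one update in block $s$. We have $\dim U\ge|A|-|R|-1\ge|A|/2>0$. Choose $\theta$ uniformly among the candidates, and put $\xi=\eta\sum_j\theta_jv_j$. The vector $\xi$ is symmetric, and $|\xi_i|\le\eta\sqrt{|A|}\,b_s\le\eta$.

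Bessel's inequality gives $\mathbb E\xi_i^2\le\frac{2\eta^2}{|A|}\sum_{j\in A}(v_j)_i^2$. The two norm assumptions then yield

$$\mathbb E\xi_i^2\le2\eta^2b_s^2,\qquad\sum_i\mathbb E\xi_i^2\le2t\eta^2b_s^2. \tag{8}$$

For every block index $r$, we have $u_r\eta\le1$. By symmetry and the inequality $\cosh x\le1+x^2$ on $[-1,1]$,

$$\mathbb E\cosh\big(u_r(y_i+\xi_i)\big)\le\cosh(u_ry_i)\big(1+u_r^2\,\mathbb E\xi_i^2\big).$$

Sum over $i$, write $\cosh=(\cosh-1)+1$, and apply the two bounds in (8) to the two parts. This gives

$$\mathbb EF_r(y+\xi)\le\big(1+2u_r^2\eta^2b_s^2\big)F_r(y).$$

The increase of $\omega$ multiplies the $r$-th term of $\Phi$ by $e^{-2u_r^2\eta^2b_s^2}$, which compensates for this factor. Hence the best candidate does not increase $\Phi$. Throughout the algorithm,

$$\Phi\le\Phi(0,0)=\sum_s2^s/t\le2.$$

**Step (ii): few constraints are frozen.** Each update keeps $z$ in the cube, since it moves only coordinates in $A$, and by at most $\eta$. As $\theta$ is a unit vector orthogonal to $z$, the update increases $\sum_{j\in B_s}z_j^2$ by exactly $\eta^2$. Block $s$ therefore ends after at most $2^s/\eta^2$ updates, and at that moment $\omega\le2/u_s$ by (7).

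Keeping only the $s$-th term of $\Phi$ at that moment gives

$$F_s(y)\le2t\cdot\frac t{2^s}\,e^{4u_s}\le te^{5u_s}.$$

Each $i\in R$ contributes at least $\cosh(11u_s)-1\ge e^{11u_s}/4$ to $F_s(y)$. Thus $|R|\le4te^{-6u_s}$. The loop ends with $|A|\le2|R|+1$, so

$$|S_s|\le8te^{-6u_s}. \tag{9}$$

**Step (iii): the unfinished vectors.** The unfinished indices are those in $\bigcup_sS_s$. For $1\le r\le t$, the $r$ largest of their weights have squared sum at most

$$\sum_s\min\{r,|S_s|\}\,b_s^2\le\sum_s\sqrt{r|S_s|}\,b_s^2\le\frac{\sqrt8}e\sqrt{\frac rt}\sum_se^{-2u_s}\le\frac{4\sqrt8}{3e^3}\sqrt{\frac rt}.$$

Here we used (7) and (9), together with the fact that the $u_s\ge1$ are spaced by $\log2$. Since $\sqrt x\log(e/x)\le2/\sqrt e$ on $(0,1]$, the square of $\Lambda_t$ for the unfinished weights is at most $8\sqrt8/(3e^{7/2})<1/4$.

**Step (iv): the error.** Before the final rounding, $y=\sum_j(z_j-z_j^0)v_j$. A coordinate of $y$ moves by at most $\eta$ per update, and it never moves after entering $R$. Hence $\|y\|_\infty\le11+\eta$.

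Rounding the coordinates with $|z_j|>1-\eta$ costs at most $\eta\sum_jq_j\le\eta\sqrt t\le1/e$, because $\|q\|_2\le1$. Rounding the one removed coordinate of each block costs at most $\sum_sb_s\le\sum_s2^{-s/2}<3.5$ in total. The sum of these errors is less than $16$. $\square$

**Proof of Theorem 5.1.** Discard the vectors of weight zero and sort the rest. Take any set of at most $t$ vectors and any starting point in the cube, and apply Lemma C.1 repeatedly to the unfinished coordinates. Their $\Lambda_t$ halves in each round, so their number strictly decreases. After at most $t$ rounds all coordinates are signs, and the accumulated error is at most

$$16\big(1+\tfrac12+\tfrac14+\cdots\big)\Lambda_t(q)=32\,\Lambda_t(q).$$

Suppose first that $t\ge m$. Start from $z=0$. While more than $m$ coordinates lie in $(-1,1)$, move along a linear dependence among their vectors until one more coordinate reaches $\pm1$. This preserves $\sum_jz_jv_j=0$. Finish the remaining at most $t$ coordinates as above.

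In general, sign the $t$ heaviest vectors as above, starting from zero. Every other vector satisfies

$$\|v_j\|_2\le\sqrt t\,q_t\le\Big(\sum_{i\le t}q_i^2\Big)^{1/2}\le\Lambda_t(q).$$

By [11, Theorem 1.1], any finite family of vectors of Euclidean norm at most $1$ has a signed sum of $\ell_\infty$-norm less than $3\sqrt{2\pi}<8$. The other vectors can thus be signed with error at most $8\Lambda_t(q)$, and the total is at most $40\Lambda_t(q)$. $\square$

## D Proof of Theorem 5.2

Apply Step (iii) of the proof of Theorem 4.1 directly to $f^*$, at all $n$ atoms. This creates at most $nd$ items. Lemma A.1 then makes $O(\log(nd))$ calls to Theorem 5.1, each with at most $nd^2$ vectors.

Each call runs at most $t\le m$ rounds of Algorithm 1. A round has at most $\sum_s2^s/\eta^2=O(t^3)$ updates, and each update needs one orthonormal basis and at most $2t$ evaluations of $\Phi$. When $t=m$, the only other operation is Gaussian elimination, and the constant $70$ is unchanged.

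For $t<m$, replace the use of [11] by [12, Theorem 1.1]. That theorem gives a deterministic algorithm, polynomial in the real-RAM model, that signs vectors of Euclidean norm at most $1$ with $\ell_\infty$-error at most $8272$. The constant of Theorem 5.1 becomes $8304$, and that of Lemma A.1 becomes

$$1+4152\sum_{h\ge1}2^{-(h-1)/2}<15000.\qquad\square$$
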